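# A SHORT CONVERGENCE PROOF FOR SHIAU'S ITERATIVE SCHEME FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Shiau's convergence theorem for his scheme for a feasible linear complementarity problem. The theorem says that if the auxiliary points of the scheme are bounded and the cuts are not chosen needlessly weak, then every accumulation point is a Karush-Kuhn-Tucker point of $f(x)=x^T(Mx+q)$ on the feasible region. The proof rests on the inequality $\nabla f(x)^T(x-y)\le 2f(x)$ for feasible $x$ and $y$. It needs no norm estimate, no formula for the line search and no truncated step. We also prove Shiau's corollaries: if $M$ is positive semidefinite, a P-matrix or quasi-diagonally dominant, or if his Condition (A) holds, then these accumulation points are solutions and the simplex-based method is finite.

AMS Classification: 65K05, 90C33

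Key Words: Linear complementarity, Frank-Wolfe method, convergence, finite termination

## SIGNIFICANCE AND EXPLANATION

Shiau's scheme minimizes the inner product of two nonnegative vectors. Existing convergence arguments estimate this objective as they would any smooth function. Using the signs of the two vectors removes most of the work.

## 1. INTRODUCTION

We consider the linear complementarity problem (LCP) of finding $x\in\mathbb R^n$ with

$$x\ge0,\qquad w(x):=Mx+q\ge0,\qquad x^Tw(x)=0, \tag{1.1}$$

for a real $n\times n$ matrix $M$ and $q\in\mathbb R^n$. Shiau [9] attacks it through the quadratic program

$$\min f(x):=x^Tw(x)\quad\text{subject to}\quad x\in F:=\{x\mid x\ge0,\ w(x)\ge0\}. \tag{1.2}$$

Each iteration finds a point of $F$ satisfying one linear cut and minimizes $f$ on the segment leading to that point. His main result [9, Theorem 3.5] is Theorem 3.2 below. Our proof of it consists of Lemma 2.1 and the Appendix. The only optimization theorem we quote is the optimality criterion of linear programming.

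The scheme is an inexact Frank-Wolfe method [5], and we keep the standard plan of testing a step and summing the decreases. Earlier proofs carry out this plan as follows.

- Shiau computes the exact step in three cases and bounds the curvature by norms. He then treats the two alternatives in his rule for the cuts by separate limit arguments.
- Lacoste-Julien [6] uses a curvature constant and a step truncated at $1$, which gives two regimes of decrease. Pedregosa et al. [7, Theorem 2] extend that analysis to inexact subproblems.
- The simplest general argument known to us, in Pokutta [8, Theorem 4.7], uses a Lipschitz constant, a diameter and a step fixed by the number of iterations. It bounds the average gap, so a further argument is needed to reach every accumulation point.

For the older approach through gradient-related subsequences, see [1, Section 2.2].

Our contribution is to notice that one inequality, (2.1), does three jobs. It bounds the curvature by values of $f$, it keeps the trial step in $[0,1]$, and it reduces both alternatives for the cuts to the same estimate. The nonnegativity behind (2.1) is not new: Shiau uses it in his Theorems 4.2 and 4.3, though not in his main theorem. As we recall it, the original algorithm of [5] also works with the complementarity form, for the optimality conditions of a convex quadratic program, and is shown to be finite by a convex hull argument like that of Section 4.

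For P-matrices and quasi-diagonally dominant matrices, Shiau refers to [2] and [10] for the fact that Karush-Kuhn-Tucker points are solutions. We include a proof, using the row sufficiency argument of Cottle, Pang and Venkateswaran [3] and the sign property of P-matrices due to Fiedler and Pták [4]. No novelty is claimed for that part.

We close with notation. We assume $F\ne\emptyset$ throughout. On $F$ we have $f\ge0$, and the zeros of $f$ in $F$ are the *solutions* of (1.1). Put

$$g(x,y):=\nabla f(x)^T(x-y),\qquad\text{where }\nabla f(x)=w(x)+M^Tx .$$

A point $x\in F$ is a Karush-Kuhn-Tucker (*KKT*) *point* if there are $u,v\ge0$ with

$$\nabla f(x)=M^Tu+v,\qquad u^Tw(x)=0,\qquad v^Tx=0. \tag{1.3}$$

By linear programming duality, $x\in F$ minimizes $c^Ty$ over $y\in F$ iff (1.3) holds for some $u,v\ge0$ with $c$ in place of $\nabla f(x)$. Taking $c=\nabla f(x)$, we get

$$x\in F\text{ is a KKT point}\iff g(x,y)\le0\ \text{ for all }y\in F. \tag{1.4}$$

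## 2. THE BASIC INEQUALITY

**2.1 Lemma.** *For $x,y\in F$ and real $t$,*

$$g(x,y)\le2f(x), \tag{2.1}$$

$$f(x+t(y-x))\le f(x)-t\,g(x,y)+t^2\bigl(f(x)+f(y)\bigr). \tag{2.2}$$

*Proof.* Since $M(x-y)=w(x)-w(y)$,

$$g(x,y)=2f(x)-y^Tw(x)-x^Tw(y).$$

All four vectors in the last two terms are nonnegative, which gives (2.1). The left side of (2.2) is a quadratic in $t$, with value $f(x)$ and slope $-g(x,y)$ at $0$ and value $f(y)$ at $1$. Its coefficient of $t^2$ is therefore $f(y)-f(x)+g(x,y)$, which is at most $f(x)+f(y)$ by (2.1). □

## 3. CONVERGENCE OF THE SCHEME

**3.1 The Scheme** [9, Scheme 3.4].

(0) *Initialization.* Choose $x^0\in F$.

(1) *Iteration.* If $x^k$ is a KKT point, stop. If not, choose $\theta_k>0$ and $y^k\in F$ satisfying the cut

$$g_k:=g(x^k,y^k)\ge\theta_kf(x^k), \tag{3.1}$$

and let $x^{k+1}$ minimize $f$ on the segment $[x^k,y^k]$. □

If $x^k$ is not a KKT point, then $g(x^k,y)>0$ for some $y\in F$ by (1.4), so $f(x^k)>0$ by (2.1). Thus the choice in (1) is possible, and $g_k>0$.

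We say that $\theta$ gives an *overcut* at $x^k$ if $g(x^k,y)<\theta f(x^k)$ for all $y\in F$. Shiau's rule for the cuts is the following.

**Rule (R).** There is $\delta>0$ such that, for each $k$, either $\theta_k\ge\delta$ or $2\theta_k$ gives an overcut at $x^k$.

**3.2 Theorem.** *Let $M$ be arbitrary. Suppose that Scheme 3.1 does not stop and that $\{y^k\}$ is bounded. Then:*

*(i) $\{x^k\}$ is bounded, $f(x^k)$ is strictly decreasing, and $\nabla f(x^k)^T(y^k-x^k)=-g_k\to0$.*

*(ii) If, for some $\delta>0$, $\theta_k\ge\delta$ for infinitely many $k$, then $f(x^k)\to0$.*

*(iii) Under Rule (R), every accumulation point of $\{x^k\}$ is a KKT point.*

The proof is in the Appendix. Part (ii) with $\theta_k=1$ is Shiau's theorem on his basic scheme [9, Theorem 3.2]. We turn to the cases in which the scheme solves (1.1).

**3.3 Corollary.** *Assume one of the following.*

*(a) Condition (A): some solution $\bar x$ satisfies $(x-\bar x)^TM(x-\bar x)\ge0$ for all $x\in F$.*

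*(b) $M$ is positive semidefinite (not necessarily symmetric).*

*(c) $M$ is a P-matrix, i.e. its principal minors are positive.*

*(d) $M$ is quasi-diagonally dominant, i.e. for some $d>0$, $M_{jj}d_j\ge\sum_{i\ne j}|M_{ji}|d_i$ for all $j$.*

*Then every KKT point is a solution. Hence, if Rule (R) holds and $\{y^k\}$ is bounded, either the scheme stops at a solution, or $f(x^k)\to0$ and all accumulation points are solutions. In case (a), $\theta_k=1$ is always an available choice.*

*Proof.* In case (a), for every $x\in F$,

$$0=f(\bar x)=f(x)-g(x,\bar x)+(x-\bar x)^TM(x-\bar x).$$

So $g(x,\bar x)\ge f(x)$. Thus $\theta_k=1$ is available, and $f$ vanishes at KKT points by (1.4).

In the other cases let $x,u,v$ satisfy (1.3), and put $w=w(x)$ and $z=x-u$. Then $M^Tz=v-w$ and $x_iv_i=u_iw_i=0$, so

$$z_i(M^Tz)_i=-x_iw_i-u_iv_i\le-x_iw_i\le0\qquad\text{for all }i.$$

It suffices to show that all the products $z_i(M^Tz)_i$ vanish.

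(b) Their sum is $z^TMz\ge0$.

(c) Suppose the support $S$ of $z$ is nonempty. Let $D$ be the diagonal matrix with $D_{ii}=-(M^Tz)_i/z_i\ge0$ for $i\in S$. Then $(M_{SS}^T+D)z_S=0$, although

$$\det(M_{SS}^T+D)=\sum_{J\subseteq S}\det M_{JJ}\prod_{i\in S\setminus J}D_{ii}\ge\det M_{SS}>0 .$$

Hence $z=0$.

(d) Put $s_i=d_i\operatorname{sign}z_i$. Each $s_i(M^Tz)_i$ is nonpositive, while their sum is

$$\sum_jz_j(Ms)_j\ge\sum_j|z_j|\Bigl(M_{jj}d_j-\sum_{i\ne j}|M_{ji}|d_i\Bigr)\ge0 .$$

So each $s_i(M^Tz)_i$ vanishes, and with it $z_i(M^Tz)_i$.

The statement about the scheme now follows from Theorem 3.2 (i) and (iii), since a bounded sequence has an accumulation point and $f(x^k)$ is monotone. □

As in [9], the conclusion concerns accumulation points, because the whole sequence need not converge. For $M=\operatorname{diag}(1,0)$ and $q=0$, the points $x^k=(2^{-k},\,k\bmod2)$ and $y^k=x^{k+1}$ form a run with $\theta_k=1$.

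## 4. THE SIMPLEX-BASED METHOD

**4.1 The Method LCP-ILP** [9, Method 4.1]. Run Scheme 3.1 from a vertex $x^0$ of $F$. To find $y^k$, apply the simplex method, with an anticycling rule, to $\min\{\nabla f(x^k)^Ty\mid y\in F\}$. Stop pivoting at the first vertex $y^k$ that satisfies $g(x^k,y^k)\ge f(x^k)$ or is optimal. □

These linear programs are bounded by (2.1), which is [9, Theorem 4.2]. With $\theta_k=g_k/f(x^k)$, either $\theta_k\ge1$, or $y^k$ is optimal and $2\theta_k$ gives an overcut. So Rule (R) holds. Also $\{y^k\}$ is bounded, as there are finitely many vertices.

**4.2 Theorem.** *Let $U$ be the set of vertices that are not solutions, and suppose $x^0\in U$. Then $f\ge\min_Uf/|U|>0$ on $\operatorname{conv}(U)$. Either every iterate of LCP-ILP lies in $\operatorname{conv}(U)$, or the method stops at a vertex solution $x^{k+1}=y^k$.*

*Proof.* For a convex combination of points $z^j\in F$, dropping the nonnegative cross terms gives

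$$f\Bigl(\sum_j\lambda_jz^j\Bigr)=\sum_{i,j}\lambda_i\lambda_j\,(z^i)^Tw(z^j)\ge\sum_j\lambda_j^2f(z^j). \tag{4.1}$$

For combinations of the points of $U$ we have $\sum_j\lambda_j^2\ge1/|U|$, and the bound follows. If every $y^k$ is in $U$, the iterates stay in $\operatorname{conv}(U)$. If some $y^k$ is a solution, then by (4.1) it is the only zero of $f$ on $[x^k,y^k]$, so $x^{k+1}=y^k$. This is a KKT point by (2.1) and (1.4), and the method stops. □

**4.3 Corollary.** *Under any of the conditions (a)–(d) of Corollary 3.3, LCP-ILP reaches a vertex solution in finitely many iterations.*

*Proof.* We may assume $x^0\in U$. By Corollary 3.3, the values $f(x^k)$ reach or tend to $0$, so the iterates cannot all lie in $\operatorname{conv}(U)$. □

## APPENDIX

*Proof of Theorem 3.2.* (i) The iterates lie in the convex hull of $x^0,y^0,y^1,\dots$, so they are bounded. Put $C:=f(x^0)+\sup_kf(y^k)$, which is finite and positive. The line search never increases $f$, so $f(x^k)+f(y^k)\le C$. By (2.1), the step $t=g_k/(2C)$ lies in $(0,1]$. The line search does at least as well as this step, so (2.2) gives

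$$f(x^{k+1})\le f(x^k)-tg_k+Ct^2=f(x^k)-\frac{g_k^2}{4C}.$$

Thus $f(x^k)$ decreases strictly. Since $f\ge0$ on $F$, summing gives $\sum_kg_k^2\le4Cf(x^0)$, and so $g_k\to0$.

(ii) By (3.1), $f(x^k)\le g_k/\delta$ for infinitely many $k$. By (i), the decreasing sequence $f(x^k)$ tends to $0$.

(iii) We may take $\delta\le1$ in Rule (R). For all $k$ and all $y\in F$,

$$g(x^k,y)\le\frac2\delta\,\theta_kf(x^k)\le\frac2\delta\,g_k .$$

The first inequality follows from (2.1) if $\theta_k\ge\delta$, and from the definition of an overcut otherwise. The second is (3.1). By (i) and continuity, any accumulation point $x^*$ lies in $F$ and satisfies $g(x^*,y)\le0$ for all $y\in F$. By (1.4), it is a KKT point. □
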